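# Convergence to Nash Equilibrium in Models with Monotone Behavioral Rules

Claude

*Autonomous unpublished manuscript*

In this paper, we carry the monotone behavioral rules of Börgers et al. (2004) and Oyarzun and Ruf (2014) from decision problems to games. We show that there is a single monotone rule, using only an individual's own actions and payoffs, under which play converges almost surely to a Nash equilibrium in every finite game. We also determine the step-sizes for which this is possible: they are exactly those whose squares have an infinite sum. Thus, the step-size $1/t$, which secures optimality in decision problems, rules out a general convergence result in games, whereas $1/\sqrt t$ allows for one.

## 1 General framework for learning in games

A *game* consists of a finite population $W$, finite action sets $A_i$, and expected payoff functions $u_i:\prod_{j\in W}A_j\to[0,1]$ for all $i\in W$. A *configuration* is a profile $\sigma=(\sigma^{(i)})_{i\in W}$ with $\sigma^{(i)}\in\Delta(A_i)$. It is *interior* if all its entries are positive. We write $\sigma^K$ for the components corresponding to $K\subseteq W$ and $\|\cdot\|$ for the $\ell^1$–norm. Inequalities between vectors hold entry by entry. We drop the superscript $(i)$ when only one individual is under discussion.

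**(a) Probability space.** An interior configuration $\sigma_0$ is exogenously given. Conditionally on the information $\mathcal F_t$ up to time $t\in\mathbb N_0$, individuals choose their actions at time $t+1$ independently, with probabilities $\sigma_t$. Their payoffs are then drawn from a distribution on $[0,1]^W$ that depends only on the chosen profile and whose mean is given by $(u_i)_{i\in W}$. Each individual also has a private randomization device.

**(b) Behavioral rule.** At time $t$, before choosing her next action, an individual selects symmetric matrices $C_t$ and $D_t$ such that $C_{t,a,b}\ge0$, $D_{t,a,b}>0$, and $C_{t,a,b}+D_{t,a,b}\le1$ for all $a\ne b$. If she then chooses $a$ and obtains $x$, she sets

$$\sigma_{t+1}(b)=\sigma_t(b)\,(1-C_{t,a,b}-D_{t,a,b}\,x)\quad\text{for all }b\neq a,\tag{1}$$

and assigns the remaining probability to $a$. We call any way of selecting these matrices a *monotone behavioral rule*. These are the rules (B.2)–(B.3) in the online appendix of Oyarzun and Ruf (2014), with symmetric coefficients that are adapted, as in their Footnote 3.

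If $\mu_a$ denotes the conditional expected payoff of action $a$ at time $t+1$, then

$$\mathbb E_t[\sigma_{t+1}(a)]-\sigma_t(a)=\sigma_t(a)\sum_{b\ne a}\sigma_t(b)D_{t,a,b}(\mu_a-\mu_b).\tag{2}$$

Hence, after every history, the update increases in expectation both the probability of a currently optimal action and the payoff against the current environment, unless all actions are equally good. The first property is monotonicity (Börgers et al. (2004)). The second is absolute expediency (Lakshmivarahan and Thathachar (1973)).

Given a deterministic sequence $\theta=\{\theta_t\}_{t\in\mathbb N_0}$ in $(0,1]$, a rule has *step-size* $\theta$ if $C_{t,a,b}+D_{t,a,b}\le\theta_t$ always holds. A rule is *payoff-based* if it is specified for every finite action set and the matrices depend only on time and on the individual's own initial probabilities, past actions, obtained payoffs, and randomization device. An individual with such a rule knows neither the game nor the size of the population.

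**(c) Regret and equilibrium.** Let $\mu^{(i)}(\sigma)_a$ be the expected payoff of $a\in A_i$ when the other individuals follow $\sigma$. The *regret* of $i$ is

$$r_i(\sigma):=\max_{a\in A_i}\mu^{(i)}(\sigma)_a-\sum_{a\in A_i}\sigma^{(i)}(a)\mu^{(i)}(\sigma)_a .$$

It satisfies $|r_i(\sigma)-r_i(\tau)|\le\|\sigma-\tau\|$. We set $r:=\max_{i\in W}r_i$, so that the (Nash) equilibria are the zeros of $r$. *Convergence to equilibrium* is the event that $\lim_{t\uparrow\infty}\sigma_t$ exists and is an equilibrium.

## 2 Convergence to equilibrium

Our main result is the following.

**Theorem 1.** *For any sequence $\theta$ in $(0,1]$, the following statements are equivalent:*

*(i) $\sum_{t=0}^\infty\theta_t^2=\infty$.*

*(ii) There is a payoff-based monotone behavioral rule with step-size $\theta$ that, when used by all individuals, yields convergence to equilibrium almost surely in every game and from every interior $\sigma_0$.*

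*(iii) For every game and interior $\sigma_0$, there are monotone behavioral rules with step-size $\theta$, possibly depending on the game and on everybody's history, such that $\liminf_{t\uparrow\infty}r(\sigma_t)=0$ almost surely.*

Clearly, (ii) implies (iii). Section 3 shows that (iii) implies (i), and Section 4 constructs the rule in (ii). All proofs are in Section 6.

Oyarzun and Ruf (2014) analyze environments whose optimal actions do not change over time. In games, the convergence results for reinforcement learning that we are aware of concern special classes. These include common payoff games (Sastry et al. (1994)) and dominance solvable or $2\times2$ constant-sum games (Beggs (2005)). Bowling and Veloso (2002) show that adapting the step-size makes gradient learning converge in $2\times2$ games. Du (2026) constructs payoff-improving dynamics, tailored to the game, that locally stabilize a given equilibrium of index $+1$.

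For general games, the deterministic theory suggests a negative answer. With small steps, the Cross (1973) rule follows the replicator dynamics (Börgers and Sarin (1997)). Hofbauer and Swinkels (1996), Hart and Mas-Colell (2003), and Milionis et al. (2022) provide impossibility results for payoff-improving, uncoupled, and continuous memoryless dynamics, respectively. Theorem 1 shows that improvement at every step, when required in expectation, is nevertheless compatible with convergence in all games.

The reason is the coefficient $C$, which reinforces the chosen action regardless of its payoff. It cancels in (2), but it lets an individual place fair bets with her own probabilities. In a decision problem, such noise is what can lock her into a wrong action (Lamberton et al. (2004)). In a game, it lets her leave a cycle. Fair bets alone do not suffice, since they are unlikely to restore an action whose probability has become small. The key observation (Lemma 6) is that bets and payoff-driven reinforcement together restore the entire support of some equilibrium, with a probability that is bounded below uniformly over starting points.

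The closest positive results are those on regret testing. Foster and Young (2006) obtain convergence in probability in two-player games, and Germano and Lugosi (2007) obtain almost sure convergence in generic games. Their rules jump to randomly drawn mixed actions, so they are not monotone and respect no step-size. We borrow from them the idea of a random search with shrinking tolerance and radius. The idea that discontent can spread through changes in payoffs is taken from Young (2009).

Like those results, Theorem 1 is about what is possible. Our rule uses a common clock and growing memory, and we claim no useful rate of convergence.

## 3 Cautious learning

Consider four individuals with actions $\{-1,+1\}$, divided into the *teams* $\{1,2\}$ and $\{3,4\}$. Let $z_i:=\sigma^{(i)}(+1)-\sigma^{(i)}(-1)$ and

$$\Phi:=-(1-z_1z_2)(1-z_3z_4),\qquad\Psi:=(z_1+z_2)(z_3+z_4).$$

The expected payoffs are

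$$u_1=u_2=\frac34+\frac18\Big(\Phi-\frac{\Psi}{32}\Big),\qquad u_3=u_4=\frac34+\frac18\Big(\Phi+\frac{\Psi}{32}\Big).\tag{3}$$

Everybody is punished if both teams are split. If both are unanimous, the teams play matching pennies for small stakes. The device of perturbing a potential game that has a cycle of equilibria is due to Hofbauer and Swinkels (1996). Here, the game has to trap all history-dependent rules at once, and the trap has to withstand noise.

**Theorem 2.** *There are an open set of games containing (3) and a constant $c>0$ with the following property. Fix $\gamma\in(0,1)$ and suppose that either*

*(1) $\sum_{t=0}^\infty\theta_t^2<\infty$, or*

*(2) $\theta_t\log t\to0$, and only rules with $C_t\le\kappa D_t$ for a given constant $\kappa$ are allowed.*

*Then there is a non-empty open set of interior initial configurations from which, in all these games and for all monotone behavioral rules with step-size $\theta$,*

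$$\mathbb P\big(r(\sigma_t)\ge c\text{ for all }t\in\mathbb N_0\big)\ge1-\gamma .$$

Case (1) shows that (iii) implies (i) in Theorem 1. Case (2) shows that the coefficient $C$ is indispensable for step-sizes such as $1/\sqrt{t+1}$. In particular, with such a step-size, no adaptive slowing down of the Cross (1973) rule converges in all games. The example uses four individuals, and we do not determine the threshold for smaller populations.

## 4 A behavioral rule for all games

In this section, we assume that $\sum_t\theta_t^2=\infty$ and set $\vartheta_t:=\min\{\theta_t,1/2\}/2$. Then $\sum_t\vartheta_t^2=\sum_t\vartheta_t=\infty$.

It is convenient to allow $D$ to vanish at first. A *plan* is a payoff-based way of selecting symmetric non-negative matrices with $C_{t,a,b}+D_{t,a,b}\le\vartheta_t$. An individual *waits* if she selects $C_t=D_t=0$.

**(a) Building blocks.** Each of the next four lemmas provides a plan that starts at time $t$, has parameters $k\ge3$ and $\eta,\gamma\in(0,1)$, and ends at a deadline $t'$. The deadline depends only on $\theta,t,k,\eta$, and $\gamma$, so individuals can keep a common calendar. The conclusions hold conditionally on $\mathcal F_t$, provided that

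$$|W|\le k,\qquad|A_i|\le k\ \text{ for all }i\in W,\qquad\text{and all entries of }\sigma_t\text{ are at least }\eta.\tag{4}$$

The first plan is a version of bold play (Dubins and Savage (1965)) with a limit on the stakes.

**Lemma 1 (Gamble).** *Suppose an individual selects a target $\tau\in\Delta(A_i)$ whose entries are at least $\eta$. There is a plan with $D=0$, which does not use her payoffs, such that $\sigma_{t'}=\tau$ with probability at least $\Lambda(\sigma_t,\tau)-\gamma$, where*

$$\Lambda(\sigma,\tau):=\prod_{a\in A_i}\min\{1,\sigma(a)/\tau(a)\}.$$

Since they do not use payoffs, simultaneous gambles of different individuals are conditionally independent. Note also that $\Lambda(\sigma,\tau)\ge R^{-|A_i|}$ if $\tau\le R\sigma$.

**Lemma 2 (Transfer).** *Suppose an individual selects two actions $a$ and $b$. There is a plan that changes only their probabilities and has the following property. If the conditional expected payoff of $a$ exceeds that of $b$ by at least $1/k$ in all periods until $t'$, then $\sigma_t(b)/4\le\sigma_{t'}(b)\le\sigma_t(b)/2$ with probability at least $1/2$.*

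A monotone learner cannot simply try out a distant configuration and come back. The next lemma lets the population evaluate a configuration without going there.

**Lemma 3 (Rehearsal).** *Suppose each $i\in W$ privately selects some $\tau^{(i)}\in\Delta(A_i)$. There is a plan with $D=0$ such that, if all individuals follow it, then with probability at least $1-\gamma$, we have $\sigma_{t'}=\sigma_t$ and each $i$ has estimated every entry of $\mu^{(i)}(\tau)$ within $\gamma$.*

We say that $j$ *influences* $i\neq j$ if $u_i$ differs at two action profiles that differ only in the action of $j$. Let $U_i$ consist of $i$ and all individuals from whom a chain of influence leads to $i$. Then $U_j\subseteq U_i$ for all $j\in U_i$, and $r_i(\sigma)$ depends only on $\sigma^{U_i}$.

**Lemma 4 (Alarm).** *Suppose distinct values of each $u_i$ differ by more than $2/k$, and each individual privately decides whether to* raise *an alarm. There is a plan with $D=0$, at whose end each individual has or has not* heard *the alarm, with the following property. If all individuals follow it, then with probability at least $1-\gamma$, we have $\sigma_{t'}=\sigma_t$ and each $i$ has heard the alarm if and only if some member of $U_i$ raised it.*

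**(b) Stages.** For real $h\ge1$, define $\varepsilon_k(h):=\exp(-k^{1/h})$. For all $1\le h<h'$ and $p>0$,

$$\varepsilon_k(h)\ge e^{-k},\qquad\varepsilon_{k+1}(h)\ge\varepsilon_k(h)/e,\qquad\sum_{l\ge k}\varepsilon_l(h)=o\big(\varepsilon_k(h')^p\big)\ \text{ as }k\uparrow\infty.\tag{5}$$

Individual $i$ will use the tolerance $\varepsilon_k(|U_i|)$. It is much larger than the remaining movement of those who influence her but cannot hear her.

Time is divided into stages $k=3,4,\dots$, beginning at deterministic times $0=t_3<t_4<\cdots$. An individual with more than $k$ actions waits throughout stage $k$. The others proceed in five steps.

*Step 1 (Census).* Each individual draws a label uniformly from $\{1,\dots,k^3\}$. For each label there is an alarm, raised by those who drew that label. Below, $h\geq 1$ denotes the number of these alarms that the individual heard.

*Step 2 (Test).* All individuals wait and estimate their current regrets, using the sample averages in the proof of Lemma 3. Then there is an alarm, raised by those whose estimate exceeds $\min\{2\varepsilon_k(h),1/k\}$. Those who hear it are *discontent* for the rest of the stage. The others are *content*.

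*Step 3 (Script).* An *instruction* is one of the following:

- wait;
- transfer from an action $b$ to an action $a$;
- gamble with target $(1-1/n)\mathbf e_a+\sigma/n$, where $n\in\mathbb N$, $\mathbf e_a$ is the point mass at $a$, and $\sigma$ is the individual's current probability vector.

A *script* is a finite list of instructions. For each action set, fix a distribution, not depending on $k$, that gives positive probability to each of the countably many scripts.

Step 3 has $k$ slots, each long enough for a transfer or a gamble with $n\le k$. Content individuals wait. Each discontent individual draws a script and executes one instruction per slot. She waits if the script is exhausted or the instruction has $n>k$.

*Step 4 (Search).* Let $t$ be the starting time of this step and $\eta:=2^{-t}/k$. For each action set, fix a finite *grid* of interior points such that every point of $\Delta(A_i)$ is within distance $\eta e^{-2k}$ of the grid. The *candidates* of $i$ are $\sigma^{(i)}_t$ and the grid points $\tau\le R\sigma_t^{(i)}$, where

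$$R:=1+\varepsilon_k(h+1/2)\ \text{ if she is content},\qquad R:=\log k\ \text{ otherwise}.$$

Initially, nobody is *settled*. The following round is repeated:

- Every unsettled individual draws a candidate uniformly, and every settled individual keeps hers.
- The resulting configuration is rehearsed.
- There is an alarm, raised by the unsettled individuals whose estimated regret at that configuration exceeds $\varepsilon_{k+1}(h)/2$. Those who do not hear it become settled.

The number of rounds is $kn_k$, where $(1-m^{-k})^{n_k}\le k^{-3}$ and $m$ is a deterministic bound on the number of candidates of an individual with at most $k$ actions.

*Step 5 (Move).* Each individual gambles, with her last candidate as the target.

It remains to set the parameters. A building block that starts at time $t$ uses $\eta=2^{-t}/k$. For gambles, this is lowered to a deterministic bound on the entries of all possible targets. The gambles in Steps 3 and 5 use $\gamma=k^{-2}$. The waiting time in Step 2 and the remaining values of $\gamma$ are chosen so that regrets are estimated within $e^{-k-1}/4$, and so that the $j$th estimation, rehearsal, or alarm of the stage fails with probability at most $2^{-j}k^{-2}$. We call such a failure, or a coincidence of two labels, a *malfunction*.

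**(c) The rule.** We now make $D$ strictly positive. Let $T_k:=t_{k+1}-t_k$ and

$$\delta_k:=\min\Big\{e^{-2k}T_k^{-2},\ \min_{t_k\le t<t_{k+1}}\vartheta_t\Big\}.$$

At time $t_k$, the individual sets an auxiliary vector $\tilde\sigma$ equal to her current probabilities. During stage $k$, she carries out Steps 1–5 as if $\tilde\sigma$ were her probability vector. She updates $\tilde\sigma$ by (1), using the resulting coefficients and her realized action and payoff. She updates her actual probabilities in the same way, except that $\delta_k$ is added to all entries of $D$.

This defines a payoff-based monotone behavioral rule $L^\theta$ with step-size $\min\{\theta_t,1/2\}$.

The analysis of $L^\theta$ rests on two further lemmas. The first says that, from an approximate equilibrium, an exact one can be reached by a gamble that is almost certain to succeed.

**Lemma 5.** *For every game there is $p>0$ such that, for all sufficiently small $q>0$ and all configurations $\sigma$ with $r(\sigma)<q^p$, some equilibrium $\sigma^*$ satisfies $\sigma^*\le(1+q)\sigma$.*

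The second says that lost gambles do no lasting harm.

**Lemma 6.** *For every game $G$ with population $K$ there is $c>0$ such that the following holds for all large $k$. Suppose (4) holds at the start of Step 3, all members of $K$ are discontent, and during that step they face a game whose expected payoffs are within $c$ of those of $G$. Then, with probability at least $c$, Step 3 ends at a configuration $\sigma$ such that $c\sigma^*\le\sigma^K$ for some equilibrium $\sigma^*$ of $G$.*

The constant $c$ does not depend on how close to the boundary the step starts.

## 5 Individual learning

The rule $L^\theta$ gives up nothing in terms of almost sure optimality in decision problems. Consider the setup with partial information in Section B.2 of the online appendix of Oyarzun and Ruf (2014). There is one individual, with action set $A$, and the payoffs $x_t(a)$ need not be stationary or independent over time.

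**Corollary 1.** *Suppose $\sum_t\theta_t^2=\infty$ and there are a non-empty set $A^*\subsetneq A$ and a constant $\xi>0$ such that $\mathbb E_t[x_{t+1}(a)-x_{t+1}(b)]\ge\xi$ for all $a\in A^*$, $b\notin A^*$, and $t\in\mathbb N_0$. Then, under $L^\theta$ and from every interior $\sigma_0$, the probability $P_t:=\sum_{a\in A^*}\sigma_t(a)$ converges to one almost surely.*

This is the conclusion that their Corollary B.2 and Footnote 5 provide for a rule with step-size $1/(t+2)$. By Theorem 2, that rule fails to converge in some games.

## 6 Proofs

We begin with the result on cautious learning.

*Proof of Theorem 2.* Let $f_i:=\mu^{(i)}(\sigma)_{+1}-\mu^{(i)}(\sigma)_{-1}$. In the game (3),

$$4f_1=z_2(1-z_3z_4)-\frac{z_3+z_4}{32},\qquad4f_3=z_4(1-z_1z_2)+\frac{z_1+z_2}{32},\tag{6}$$

and $f_2$ and $f_4$ are obtained by exchanging team members. We call a team *$\ell$–aligned with sign* $\nu\in\{-1,1\}$ if $\nu z_i\ge\ell$ for both of its members. If a team $\{i,j\}$ is not $3/4$–aligned, then $z_iz_j\le3/4$. Thus, if one team is $1/2$–aligned with sign $\nu$ and the other is not $3/4$–aligned, the members of the former satisfy

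$$\nu f_i\ge\frac14\Big(\frac18-\frac1{16}\Big)=\frac1{64}.\tag{7}$$

Let $\mathcal T$ be the compact set of configurations at which some team is $1/2$–aligned. Suppose that $\mathcal T$ contains an equilibrium. If both teams are $1/2$–aligned there, then for one of them the second term in (6) strictly favors its sign, and the first term weakly does. If only one team is $1/2$–aligned, then (7) applies. In both cases, some team chooses a common action with probability one.

The first term in (6) then vanishes for the other team. Its members therefore choose, with probability one, the action that wins at matching pennies. But then the first term also vanishes for the former team, whose members gain by switching. This is a contradiction.

Hence, $r$ is bounded away from zero on $\mathcal T$. For all games close enough to (3), we have $r\ge c>0$ on $\mathcal T$, and (7) holds with $1/100$ in place of $1/64$.

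Write $\pi:=\sigma_s^{(i)}(+1)\sigma_s^{(i)}(-1)$, and let $C$ and $D$ be the coefficients of $i$ at time $s$. By (1), the increment $y:=z_{i,s+1}-z_{i,s}$ satisfies

$$|y|\le2\theta_s,\qquad\mathbb E_s[y]=2\pi Df_i,\qquad\mathbb E_s[y^2]\le4\pi(C+D)^2.\tag{8}$$

Choose $t_0\ge1$ such that $\theta_s\le1/16$ for all $s\ge t_0$. Whenever some team is $3/4$–aligned at a time $t\ge t_0$, select such a team, let $\nu$ be its sign, and start an *episode*. The episode ends at the first time $\rho>t$ at which either some team is $3/4$–aligned or the selected team is not $1/2$–aligned with sign $\nu$. In the latter case, the episode *fails*. If an episode starts at $t_0$ and none fails, then $\sigma_t\in\mathcal T$ for all $t\ge t_0$.

For members of the selected team, we have $\nu z_{i,t+1}\ge5/8$, and $\nu f_i\ge1/100$ at all times $s$ with $t<s<\rho$. A failure requires $\nu z_i$ to fall by more than $1/8$ between $t+1$ and $\rho$ for one of them, although its drift is non-negative.

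In Case (1), let $M_i$ be the martingale part of $z_i$, started at zero at time $t_0$. A failure implies $\sup_s|M_{i,s}|>1/16$ for some $i$. By (8) and Doob's inequality, this has probability at most $4096\sum_{s\ge t_0}\theta_s^2$.

In Case (2), set $\lambda_t:=1/(200(1+\kappa)\sup_{s>t}\theta_s)$. Recall that $e^{-v}\le1-v+v^2$ for $|v|\le1$. For $t<s<\rho$, (8) yields

$$\mathbb E_s\big[e^{-\lambda_t\nu y}\big]\le1-\lambda_t\pi D\Big(\frac1{50}-4\lambda_t(1+\kappa)\theta_s\Big)\le1 .$$

Thus, $e^{-\lambda_t\nu z_i}$ is a supermartingale between $t+1$ and $\rho$, and an episode starting at $t$ fails with probability at most $2e^{-\lambda_t/8}$. These bounds are summable because $\lambda_t/\log t\to\infty$.

In both cases, we can choose $t_0$, independently of the rules, so that the probability of any failure is at most $\gamma/2$. Let $\sigma_0^{(i)}(+1)>1-\min\{1/8,\gamma/(8t_0)\}$ for all $i$. Choosing $+1$ never lowers its probability. Hence, with probability at least $1-\gamma/2$, everybody chooses $+1$ in the first $t_0$ periods, and both teams stay $3/4$–aligned until $t_0$. The statement follows. □

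Next, we establish the four building blocks.

*Proof of Lemma 1.* If $\sigma_s=\tau$, the individual waits. Otherwise, she selects $a$ and $b$ with $\sigma_s(a)<\tau(a)$ and $\sigma_s(b)>\tau(b)$, and sets

$$C_{s,a,b}=C_{s,b,a}:=\min\Big\{\vartheta_s,\ \frac{\tau(a)-\sigma_s(a)}{\sigma_s(b)},\ \frac{\sigma_s(b)-\tau(b)}{\sigma_s(b)}\Big\}.$$

All other coefficients are zero. By (2), each entry of $\sigma_s$ is a martingale. No entry crosses its target, and an entry that meets its target never changes again. In each period, only the factor of $a$ in $\Lambda_s:=\Lambda(\sigma_s,\tau)$ can change, and this factor is linear in $\sigma_s(a)$. Hence, $\Lambda_s$ is a martingale.

Let $\rho$ be the first time at which $\sigma_s=\tau$ or $\Lambda_s<\gamma/2$. Before $\rho$, we have $\sigma_s(a)\ge\Lambda_s\tau(a)\ge\gamma\eta/2$ and $\sigma_s(b)\ge\eta$. Define

$$Z_s:=\sum_{a'\in A_i}\sigma_s(a')^2+\big|\{a'\in A_i:\sigma_s(a')=\tau(a')\}\big|\in[0,k+1].$$

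If $a$ is chosen, then either another entry meets its target or the probability of $a$ rises by at least $\eta\vartheta_s$. Therefore, $\mathbb E_s[Z_{s+1}]-Z_s\ge\gamma\eta^3\vartheta_s^2/2$ before $\rho$. This yields

$$\mathbb P_t(\rho>t')\,\frac{\gamma\eta^3}{2}\sum_{s=t}^{t'-1}\vartheta_s^2\le k+1 .$$

Since $\sum_s\vartheta_s^2=\infty$, we can choose $t'$ such that $\mathbb P_t(\rho>t')\le\gamma/2$. Optional stopping gives $\Lambda_t=\mathbb E_t[\Lambda_{\rho\wedge t'}]\le\mathbb P_t(\sigma_{t'}=\tau)+\gamma$. □

*Proof of Lemma 2.* Let $H:=4k/\eta^2$ and $d_s:=\min\{\vartheta_s,\eta^2/(8(H+1))\}$. Let $t'$ be the first time with $\sum_{s=t}^{t'-1}d_s\ge H$. The individual sets $D_{s,a,b}=D_{s,b,a}=d_s$, and all other coefficients to zero, until $\sigma_s(b)\le\sigma_t(b)/2$. From then on, she waits.

The martingale part $M$ of $\sigma_s(a)$, started at zero at time $t$, has variance at most $\sum_{s=t}^{t'-1}d_s^2\le\eta^2/8$. By Doob's inequality, the event $\{\max_{s\le t'}|M_s|<\eta/2\}$ has probability at least $1/2$. On this event, $\sigma_s(a)>\eta/2$ throughout, because the drift is non-negative.

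If, on this event, the probability of $b$ were not halved by $t'$, then by (2) the drift would be at least $d_s\eta^2/(4k)$ in every period. This would give $\sigma_{t'}(a)>1$. Hence, it is halved. A single update multiplies it by at least $3/4$, which yields the lower bound. □

*Proof of Lemma 3.* Let $\sigma[y]:=\sigma_t+y(\tau-\sigma_t)$ and $0<\zeta\le1/(2k)$. Starting at $\sigma[0]$, the individuals gamble successively with targets $\sigma[\zeta],\dots,\sigma[(k-1)\zeta]$, and finally $\sigma[0]$. Each of them needs to know only her own component.

All entries of these configurations are at least $\eta/2$, and corresponding entries differ by at most $k\zeta$. Thus, as long as the earlier gambles succeeded, each of the at most $k^2$ gambles has $\Lambda\ge1-2k^2\zeta/\eta$. We choose $\zeta$ and the tolerance in Lemma 1 so small that all of them succeed with probability at least $1-\gamma/2$.

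At each $\sigma[j\zeta]$, everybody waits for $n$ periods. Individual $i$ estimates $\mu^{(i)}(\sigma[j\zeta])_a$ by the average of $\mathbf 1_{\{a\text{ is chosen}\}}\,x/\sigma[j\zeta]^{(i)}(a)$ over these periods. The terms are unbiased and bounded by $2/\eta$.

The function $y\mapsto\mu^{(i)}(\sigma[y])_a$ is a polynomial of degree less than $k$. By Lagrange's formula, its value $\mu^{(i)}(\tau)_a$ at $y=1$ is a linear combination of its values at $0,\zeta,\dots,(k-1)\zeta$, with coefficients that depend only on $k$ and $\zeta$. By Chebyshev's inequality, for $n$ large enough, all resulting estimates are within $\gamma$ outside a further event of probability at most $\gamma/2$. □

*Proof of Lemma 4.* Those who raise the alarm have heard it. A round consists of two rehearsals of pure action profiles, with accuracy at least $1/(2k)$. In the first, everybody selects an action uniformly. In the second, those who have heard the alarm select anew, and the others repeat their selection. An individual hears the alarm if her two estimates differ by more than $1/k$ in some entry.

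If the rehearsals do not fail, this happens exactly when her two true payoff vectors differ. In particular, it requires that somebody who influences her has already heard the alarm. Conversely, suppose $j$ has heard it and influences $i$. Then, with probability at least $k^{-2k}$, the two profiles differ only in the action of $j$, and in a way that changes $\mu^{(i)}$.

Fewer than $k$ such transmissions are needed. We choose the number of rounds so that, without failures, the alarm spreads completely with probability at least $1-\gamma/2$. We then choose the tolerances so that the probability of any failed rehearsal is at most $\gamma/2$. □

We turn to the two lemmas on equilibria.

*Proof of Lemma 5.* Let $N_q$ be the set of configurations $\sigma$ such that $\sigma^*\le(1+q)\sigma$ for some equilibrium $\sigma^*$. This set contains a neighborhood of every equilibrium. By compactness,

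$$\varphi(q):=\inf\big(\{1\}\cup\{r(\sigma):\sigma\notin N_q\}\big)>0\quad\text{for all }q>0.$$

By the Tarski–Seidenberg theorem, $\varphi$ is semi-algebraic. A real semi-algebraic function on a half-line is bounded by a power of its argument near infinity (Bochnak et al. (1998), Proposition 2.6.1). Applying this to $y\mapsto1/\varphi(1/y)$ yields $\varphi(q)\ge q^p$ for some $p>0$ and all small $q$. □

*Proof of Lemma 6.* Let $\xi\in(0,1]$ be a lower bound on the non-zero differences between any individual's expected payoffs at pure profiles of $G$. Set $n:=\lceil8|K|/\xi\rceil$, and require $c\le\xi/8$.

We construct scripts that enlarge sets $S_i\subseteq A_i$ while keeping the probabilities of all their elements above some $\beta>0$. Initially, $S_i$ consists of one most likely action of $i$, and $\beta=1/\max_i|A_i|$.

Suppose there are $i\in K$, $a\notin S_i$, $b\in S_i$, and a profile $(a_j)_{j\in K\setminus\{i\}}$ with $a_j\in S_j$ against which $a$ is strictly better than $b$ in $G$. We then use two slots.

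In the first slot, $i$ waits and each $j\ne i$ gambles with target $(1-1/n)\mathbf e_{a_j}+\sigma^{(j)}/n$. Only the entry of $a_j$ has to increase, so $\Lambda\ge\beta$. For large $k$, each gamble succeeds with probability at least $\beta/2$. If all succeed, the profile $(a_j)_{j\neq i}$ is now played with probability at least $1-\xi/8$. In the game that is actually faced, $a$ is then better than $b$ by at least $\xi-\xi/4-2c\ge\xi/2\ge1/k$.

In the second slot, $i$ transfers from $b$ to $a$ while the others wait. By Lemma 2, both slots succeed with probability at least $(\beta/2)^{|K|}$. In that case, $a$ and all elements of the sets $S_j$, $j\in K$, have probability at least $\beta/n$. We add $a$ to $S_i$ and replace $\beta$ by $\beta/n$.

This procedure stops after at most $\sum_i|A_i|$ enlargements. At that point, every action outside $S_i$ is weakly worse than every action in $S_i$ against all profiles in $\prod_{j\ne i}S_j$. Hence, any equilibrium $\sigma^*$ of the restriction of $G$ to $\prod_iS_i$ is an equilibrium of $G$. It satisfies $\beta\sigma^*\le\sigma^K$.

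The scripts depend on the starting configuration only through the initial sets $S_i$, for which there are finitely many possibilities. Thus, the probability of drawing them, the probability that they succeed, and the final value of $\beta$ are all bounded below by a positive constant that depends only on $G$. □

We can now complete the proof of the main result.

*Proof of Theorem 1.* It remains to show that, under (i), $L^\theta$ has the property in (ii). Fix a game and an interior $\sigma_0$. Since $\sigma_t\ge2^{-t}\sigma_0$, and likewise for $\tilde\sigma_t$, the assumptions in (4) and the assumption on payoffs in Lemma 4 hold throughout all sufficiently late stages. In such a stage, a malfunction has probability $O(k^{-2})$. Without a malfunction, Step 1 gives each $i$ the value $h=|U_i|$.

Let $\mathbb P^k$ denote probability conditional on the stages before $k$. The distribution of stage $k$ under $\mathbb P^k$ depends only on $\sigma_{t_k}$.

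*Reduction to the plan.* Given the action, the payoff, and the coefficients, (1) multiplies the probability vector by a stochastic matrix. This does not increase $\ell^1$–distances. Hence, during stage $k$,

$$\|\sigma_t^{(i)}-\tilde\sigma_t^{(i)}\|\le2\delta_kT_k\le2e^{-2k}/T_k .$$

We can therefore couple $\tilde\sigma$, period by period, with the process in which everybody follows Steps 1–5 exactly, starting from $\sigma_{t_k}$. The two agree throughout the stage with probability at least $1-|W|e^{-2k}$. Below, we analyze the exact process. The errors of order $e^{-2k}$, in both probabilities and configurations, are absorbed by the slack in our bounds.

*The induction.* A *class* $K$ is a maximal set of individuals with the same set $U_i=:U$. Write $h:=|U|$, $V:=U\setminus K$, and $q_k:=\varepsilon_k(h+1/2)$. We have $U_j\subseteq V$ for all $j\in V$, and $V$ is a union of classes with smaller values of $h$. Define the events

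$$E_k:=\{r_i(\sigma_{t_k})\le\varepsilon_k(h)\text{ for all }i\in K\},$$

$$F_k:=\Big\{\|\sigma^{(i)}_{t_{k+1}}-\sigma^{(i)}_{t_k}\|\le3q_k\text{ and }\max_{t_k\le t\le t_{k+1}}\|\sigma_t^{(i)}-\sigma^{(i)}_{t_k}\|\le k^{-1/2}\text{ for all }i\in K\Big\}.$$

We claim that, for every class, almost surely $E_k\cap F_k$ occurs for all large $k$. Since $\sum_kq_k<\infty$, the claim implies that $\sigma_t$ converges and that its limit is an equilibrium.

We argue by induction on $h$. Fix a class $K$ and a path on which the claim holds for all classes in $V$; this is no restriction if $V$ is empty. We estimate $\mathbb P^k$ along this path. Constants, and the meaning of "large $k$," may depend on the path.

Consider any class $K'\subseteq U$, with corresponding $V'$, $h'$, and $q'_k$. The members of $V'$ belong to classes in $V$ with values at most $h'-1$. By the induction hypothesis and (5), their probabilities converge to some $\sigma_\infty^{V'}$, and $\|\sigma_{t_k}^{V'}-\sigma_\infty^{V'}\|=o(\varepsilon_k(h'))$.

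For probability vectors, $\tau\le(1+q)\sigma$ implies $\|\tau-\sigma\|\le2q$. Thus, if the members of $V'$ are content and there is no malfunction, all profiles $\tau^{V'}$ of their candidates satisfy, uniformly,

$$\|\tau^{V'}-\sigma_\infty^{V'}\|=o(\varepsilon_k(h')).\tag{9}$$

Let $G(K')$ be the game with population $K'$ obtained by fixing $V'$ at $\sigma_\infty^{V'}$.

*The search.* Call $K'$ *feasible* if, for every profile of candidates of $V'$, some profile of candidates of $K'$ gives all members of $K'$ a regret of at most $\varepsilon_{k+1}(h')/4$. By (5) and (9), for large $k$, the class $K'$ is feasible whenever $V'$ is content and the grid points nearest to some equilibrium of $G(K')$ are candidates.

Without malfunctions, the members of a class settle together. When $i$ settles, all of $U_i$ is settled, so her regret at the candidates no longer changes. It is at most $3\varepsilon_{k+1}(|U_i|)/4$. Once $V'$ is settled, a feasible class $K'$ draws, in each round and with probability at least $m^{-k}$, candidates at which none of its members raises the alarm.

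Allot $n_k$ rounds to each class, in increasing order of $h'$. It follows that, if all classes in $U$ are feasible, then with probability $1-O(k^{-2})$ all of $U$ settles and Step 4 leaves the configuration unchanged. If, in addition, the gambles of $U$ in Step 5 succeed, then $E_{k+1}$ occurs.

*Content classes are feasible.* Suppose there is no malfunction in Steps 1 and 2. By the induction hypothesis, all members of $V$ are content. The members of $K$ are either all content or all discontent, and they are content if $E_k$ holds.

Let $K'\subseteq U$ be content. Its members' regrets at $\sigma_{t_k}$ are at most $3\varepsilon_k(h')$. Hence, their regrets in $G(K')$ are at most $4\varepsilon_k(h')$. By (5) and Lemma 5, some equilibrium $\sigma^*$ of $G(K')$ satisfies $\sigma^*\le(1+q'_k/2)\sigma_{t_k}^{K'}$. The nearest grid points $\tau$ satisfy

$$\tau\le(1+q_k'/2+e^{-2k})\,\sigma^{K'}_{t_k}\le(1+q'_k)\,\sigma_{t_k}^{K'}.$$

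Content individuals wait in Step 3, so these points are candidates and $K'$ is feasible.

*The case in which $K$ is content.* All classes in $U$ are feasible, and all members of $U$ use $R\le1+q_k$. Their gambles in Step 5 succeed with probability $1-O(q_k+k^{-2})=1-O(k^{-2})$. Thus, $E_{k+1}$ and the first inequality in $F_k$ hold with probability $1-O(k^{-2})$.

For the second inequality, suppose $E_k$ holds and fix $i\in K$. Her probability vector, stopped if she becomes discontent, is a martingale during the stage, since she uses $D=0$. With probability $1-O(k^{-2})$, it is not stopped and ends within $2q_k$ of its start. Hence, its expected final distance from its start is $O(k^{-2})$. By Doob's inequality, this distance ever exceeds $k^{-1/2}/2$ with probability $O(k^{-3/2})$. We conclude that

$$\mathbb P^k\big(E_k\setminus(E_{k+1}\cap F_k)\big)=O(k^{-3/2}).\tag{10}$$

*The case in which $K$ is discontent.* The members of $V$ wait in Step 3, so the game that $K$ faces tends to $G(K)$ as $k\uparrow\infty$. By Lemma 6, with probability at least $c$, Step 3 ends with $c\sigma^*\le\sigma^K$ for an equilibrium $\sigma^*$ of $G(K)$. The nearest grid points are then at most $(1/c+1)\sigma^K\le(\log k)\sigma^K$. Hence, $K$ is feasible, as are the classes in $V$.

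The gambles of $U$ in Step 5 all succeed with probability at least $\frac12(\log k)^{-\sum_{i\in K}|A_i|}$. Thus, for large $k$, the event $E_{k+1}$ has probability at least $2/k$ in this case.

Combining the two cases, for all large $k$,

$$\mathbb P^k(E_{k+1})\ge1/k.\tag{11}$$

*Conclusion.* We use Lévy's extension of the Borel–Cantelli lemma (Williams (1991), Theorem 12.15). It states that, almost surely, events determined by the end of stage $k$ occur for infinitely many $k$ if and only if their $\mathbb P^k$–probabilities have an infinite sum.

The bounds (10) and (11) hold on almost every path. By (11), $E_k$ occurs infinitely often. By (10), it is followed by $E_{k+1}\cap F_k$ on all but finitely many occasions. Hence, $E_k\cap F_k$ occurs for all large $k$, which completes the induction. □

Finally, we provide the proof for individual learning.

*Proof of Corollary 1.* By (2) and the symmetry of $D_t$, the process $P$ is a bounded submartingale, so it has a limit $P_\infty$. Fix $\beta>0$ and suppose $P_{t_k}\le1-\beta$ for a large $k$. As above, it suffices to analyze Steps 1–5 followed exactly.

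The gambles in Steps 1 and 2 do not depend on payoffs. Hence, these steps restore $\sigma_{t_k}$ with probability $1-o(1)$. The estimation errors in Step 2 are averages of bounded martingale differences. By Chebyshev's inequality, with probability $1-o(1)$, the estimates are within $o(1)$ of the time averages of the conditional expected payoffs. The estimated regret is then at least $\beta\xi/2>1/k$, so the individual is discontent, whatever the outcome of Step 1.

With probability bounded away from zero, her script is a single transfer from the most likely action outside $A^*$ to an action in $A^*$. By Lemma 2, $P$ therefore rises by at least $\beta/(3|A|)$ within the stage, with a probability bounded away from zero.

By Lévy's lemma, this happens infinitely often almost surely on $\{P_\infty<1-\beta\}$. Since $P$ converges, that event has probability zero. As $\beta$ was arbitrary, $P_\infty=1$ almost surely. □

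## References

Beggs, A. (2005). On the convergence of reinforcement learning. *Journal of Economic Theory*, 122:1–36.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Börgers, T., Morales, A., and Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica*, 72:383–405.

Börgers, T. and Sarin, R. (1997). Learning through reinforcement and replicator dynamics. *Journal of Economic Theory*, 77:1–14.

Bowling, M. and Veloso, M. (2002). Multiagent learning using a variable learning rate. *Artificial Intelligence*, 136:215–250.

Cross, J. (1973). A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 87:239–266.

Du, S. (2026). A note on learnable Nash equilibrium. arXiv:2606.22701.

Dubins, L. and Savage, L. (1965). *How to Gamble If You Must*. McGraw-Hill.

Foster, D. and Young, H. P. (2006). Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367.

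Germano, F. and Lugosi, G. (2007). Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60:135–154.

Hart, S. and Mas-Colell, A. (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93:1830–1836.

Hofbauer, J. and Swinkels, J. (1996). A universal Shapley example. Unpublished manuscript.

Lakshmivarahan, S. and Thathachar, M. (1973). Absolutely expedient learning algorithms for stochastic automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 3:281–286.

Lamberton, D., Pagès, G., and Tarrès, P. (2004). When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14:1424–1454.

Milionis, J., Papadimitriou, C., Piliouras, G., and Spendlove, K. (2022). Nash, Conley, and computation: Impossibility and incompleteness in game dynamics. arXiv:2203.14129.

Oyarzun, C. and Ruf, J. (2014). Convergence in models with bounded expected relative hazard rates. *Journal of Economic Theory*, 154:229–244, and online appendix.

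Ritzberger, K. and Weibull, J. (1995). Evolutionary selection in normal-form games. *Econometrica*, 63:1371–1399.

Sastry, P., Phansalkar, V., and Thathachar, M. (1994). Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information. *IEEE Transactions on Systems, Man, and Cybernetics*, 24:769–777.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

Young, H. P. (2009). Learning by trial and error. *Games and Economic Behavior*, 65:626–643.
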